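# From Matching Logic Derivations To Invariants: A Short Soundness Proof For PIMP With A Corrected Parallel Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2021) gave a matching logic proof system for PIMP, a language with shared variables, arrays, await and nested parallelism. The main theorem there states that the system is sound for the operational semantics, even under interference-free external steps. As printed, it is false, because its proof uses two hypotheses that its definitions omit. In the parallel rule, the two postconditions must admit a common existential witness. Interference freedom must also cover the postconditions of inner parallel components. We give a counterexample for each omission, and a short proof of the theorem under these two hypotheses. A six-line table turns a derivation into an invariant, and one induction with three cases verifies it.

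## 1 Introduction

An operational semantics describes a program by the steps between its configurations. The most direct way to prove partial correctness is to exhibit an invariant: a set that contains the initial configurations, is closed under steps, and has only correct final members [4].

Matching logic specifies sets of configurations by patterns. Roşu, Ellison and Schulte [2] gave a sound proof system of this kind for a sequential language. Wang [1] extended it to the parallel language PIMP by adapting the interference freedom of Owicki and Gries [3]. Wang's soundness proof [1, Theorem 10] first splits executions of parallel and sequential compositions, the latter by a ten-case induction. It then treats twelve rules, following the external steps separately through each command, with a further induction for loops.

Several better arguments are known for related logics.

- The standard Owicki–Gries proofs [8, 9] establish strong soundness for annotated sequential components and then lift it to one layer of parallelism.
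- Vafeiadis [10] and the Views framework [11] allow nesting. They define safety by counting steps or by coinduction, and prove separate closure properties for sequencing, loops and parallelism.
- If the program is already a Petri net with annotated places, soundness takes a few lines [12, Proposition 3.6]. Using this for PIMP would require a translation of programs and derivations into nets, and a proof that it is correct.

In this paper we read an invariant directly off the derivation, as a set of ordinary PIMP configurations. Five rules, including those for sequencing and loops, are then verified by a single inclusion. External steps are handled once, by the shape of the invariant. We need no splitting of executions, annotated semantics, normal form for proof outlines, or inner induction for loops and parallelism. No external theorem is used.

The idea that interference freedom makes the conjunction of the current assertions invariant is classical [3, 5, 6, 7]. Summarizing a proof by the assertions it needs and the actions it performs follows [13, 14]. Our contribution is the economical construction and its verification.

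We prove Wang's theorem with two corrections, marked **(W)** and **(iii)** below. Wang's proof tacitly uses both, and the theorem is false if either is dropped. The separate comparison of the proof system with a symbolic verifier [1, Section 4] is not treated here.

Section 2 recalls PIMP. Section 3 states the proof system and proves soundness. Section 4 gives the counterexamples.

## 2 Operational semantics of PIMP

A *state* $s=(\rho,m)$ consists of a partial map $\rho$ from program variables to integers and a partial map $m$ from positive addresses to integers. The *basic commands* $a$ have the following effects. A command whose effect is undefined cannot step.

| $a$ | effect on $(\rho,m)$ |
|---|---|
| $\mathsf{skip}$ | $(\rho,\ m)$ |
| $\mathrm x:=e$ | $(\rho[\rho(e)/\mathrm x],\ m)$ |
| $\mathrm x:=A[e]$ | $(\rho[m(\rho(A)+\rho(e))/\mathrm x],\ m)$ |
| $A[e_1]:=e_2$ | $(\rho,\ m[\rho(e_2)/(\rho(A)+\rho(e_1))])$ |
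| $A:=\mathit{Array}(\bar e)$ | $(\rho[p/A],\ (p\mapsto[\rho(\bar e)],m))$, for any unallocated block starting at $p$ |

*Computations* are given by
$$c::=\cdot\mid a\mid c;c\mid \mathsf{if}\,(b)\,c\ \mathsf{else}\ c\mid \mathsf{while}\ b\ \mathsf{do}\ c\mid \mathsf{await}\ b\ \mathsf{then}\ c\mid c\parallel c .$$
The body of an await contains no while, await or $\parallel$. The empty computation $\cdot$ is a unit for $;$ and $\parallel$, and $;$ is associative. A *configuration* is a pair $(c,s)$. It is *final* if $c=\cdot$.

*Program steps*, labelled P in [1], are generated by these rules:

- $(a,s)\to(\cdot,t)$ if $t$ is an effect of $a$ on $s$.
- $(\mathsf{if}\,(b)\,c_1\ \mathsf{else}\ c_2,s)$ steps to $(c_1,s)$ if $b$ is true in $s$, and to $(c_2,s)$ if $b$ is false.
- For $c=\mathsf{while}\ b\ \mathsf{do}\ c_1$, the configuration $(c,s)$ steps to $(c_1;c,s)$ if $b$ is true in $s$, and to $(\cdot,s)$ if $b$ is false.
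- $(\mathsf{await}\ b\ \mathsf{then}\ c_1,s)\to(\cdot,t)$ if $b$ is true in $s$ and $(c_1,s)\to^*(\cdot,t)$.
- If $(d,s)\to(d',t)$, then $(d;k,s)\to(d';k,t)$, $(d\parallel k,s)\to(d'\parallel k,t)$ and $(k\parallel d,s)\to(k\parallel d',t)$.

We will read these rules backwards. A final configuration has no program step, a step of $d;k$ with $d\ne\cdot$ comes from a step of $d$, and a step of $d_1\parallel d_2$ comes from a step of one operand. The equations add no other steps: an operand $\cdot$ never steps, an inference with idle operand $\cdot$ repeats its premise, and only the first member of a sequence can step, however it is bracketed.

An *external step*, labelled E in [1], leads from $(c,s)$ to $(c,t)$ for any state $t$.

**Definition 1.** A *terminable execution* is a finite sequence of program steps and external steps that ends in a final configuration.

## 3 Matching logic for PIMP

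An *assertion* has the form $P=\exists X(\rho,m\mid\varphi)$. Here $\rho,m$ are terms over logical variables, $X$ is a set of logical variables, and $\varphi$ is a first-order formula. A state $s$ satisfies $P$ under a valuation $\tau$ if some valuation $\theta$, equal to $\tau$ outside $X$, has $\theta(\rho,m)=s$ and $\theta\models\varphi$. We call $\theta$ a *witness*. The assertions $P\wedge b$ and $P\wedge\neg b$ add to $\varphi$ the conjunct that $\rho(b)$ is true, respectively false.

As in [1], computations contain no logical variables. For the *pattern* $\Gamma=\langle c\rangle P$, we write $(\gamma,\tau)\models\Gamma$ if $\gamma=(c,s)$ and $s$ satisfies $P$ under $\tau$. The correctness pair $\Gamma\Downarrow\langle\cdot\rangle Q$ is abbreviated $\Gamma\Downarrow Q$.

There is one axiom for each basic command:
$$\langle a\rangle\,\exists X(\rho,m\mid\varphi)\ \Downarrow\ \exists X'(\rho',m'\mid\varphi).$$
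Here $(\rho',m')$ is the effect of $a$, read as a pair of terms. We have $X'=X$, except that allocation adds the fresh variable $p$. The other rules are:

$$\text{M-SEQ}\ \frac{\langle c_1\rangle P\Downarrow R\quad\langle c_2\rangle R\Downarrow Q}{\langle c_1;c_2\rangle P\Downarrow Q}\qquad
\text{M-IF}\ \frac{\langle c_1\rangle(P\wedge b)\Downarrow Q\quad\langle c_2\rangle(P\wedge\neg b)\Downarrow Q}{\langle\mathsf{if}\,(b)\,c_1\ \mathsf{else}\ c_2\rangle P\Downarrow Q}$$

$$\text{M-WHILE}\ \frac{\langle c_1\rangle(P\wedge b)\Downarrow P}{\langle\mathsf{while}\ b\ \mathsf{do}\ c_1\rangle P\Downarrow P\wedge\neg b}\qquad
\text{M-AWAIT}\ \frac{\langle c_1\rangle(P\wedge b)\Downarrow Q}{\langle\mathsf{await}\ b\ \mathsf{then}\ c_1\rangle P\Downarrow Q}$$

$$\text{M-CONS}\ \frac{\models\Gamma\Rightarrow\Gamma_1\quad\Gamma_1\Downarrow Q_1\quad\models Q_1\Rightarrow Q}{\Gamma\Downarrow Q}\qquad
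\text{M-CASE}\ \frac{\models\Gamma\Rightarrow\Gamma_1\vee\Gamma_2\quad\Gamma_1\Downarrow Q\quad\Gamma_2\Downarrow Q}{\Gamma\Downarrow Q}$$

$$\text{M-PAR}\ \frac{\langle c_i\rangle\,\exists X(\rho,m\mid\varphi_i)\Downarrow\exists Y(\rho',m'\mid\psi_i)\qquad(i=1,2)}{\langle c_1\parallel c_2\rangle\,\exists X(\rho,m\mid\varphi_1\wedge\varphi_2)\Downarrow\exists Y(\rho',m'\mid\psi_1\wedge\psi_2)}$$

M-PAR requires the derivations of its premises to be interference-free, as defined below. Our first correction is that their postconditions $Q_1,Q_2$ and the concluded postcondition $Q$ must also satisfy
$$\models Q_1\wedge Q_2\Rightarrow Q.\tag{W}$$

**Definition 2.** Let $D$ be a derivation, and ignore its inferences inside await bodies. The *protected assertions* of $D$ are:

- (i) the precondition of each inference by an axiom, M-AWAIT, M-IF or M-WHILE;
- (ii) the postcondition of $D$;
- (iii) the postconditions of the premises of each M-PAR inference.

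A pair of states $(s,t)$ *respects* $D$ if every protected assertion true in $s$ is true in $t$. It is a *move* of $D$ if $s=t$, or if some axiom or M-AWAIT inference of $D$ concludes $\langle k\rangle P\Downarrow Q$ with $s$ satisfying $P$ and $(k,s)\to(\cdot,t)$. Both notions are relative to $\tau$.

**Definition 3.** Two derivations are *interference-free* if, for every $\tau$, each move of either respects the other. A terminable execution is *actual* for $D$ and $\tau$ if the state change of each external step respects $D$.

**Remark 4 (comparison with [1, Definitions 7–9]).** We take a proof outline to be a derivation. The precondition of a command is the assertion directly before it, which for a loop is its invariant. Copies made by M-CASE count separately.

Wang protects (i) and (ii), and also the preconditions of sequences and parallel compositions, which we do not need. Item (iii) is our second correction.

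Wang calls an execution actual if its external steps come from computations that are interference-free with the program. This must mean that those steps are moves of such computations, since interference freedom says nothing about an action started outside its precondition. Definition 3 keeps only the consequence that the steps respect $D$.

**Remark 5.** Condition (W) holds whenever the state determines the values of $Y$, as in the producer–consumer example of [1]. This can always be arranged by M-CONS, because
$$\exists Y(\rho',m'\mid\psi)\quad\text{is equivalent to}\quad\exists r,\mu\,\bigl(r,\mu\mid\exists Y(r=\rho'\wedge\mu=m'\wedge\psi)\bigr)$$
for fresh map variables $r,\mu$. So the corrected rule can always conclude the conjunction of $Q_1$ and $Q_2$.

We now construct the invariant. Fix $\tau$, and identify assertions with sets of states and patterns with sets of configurations. For sets $J,K$ of configurations put
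$$J;k=\{(d;k,s):(d,s)\in J\},\qquad J\parallel K=\{(d_1\parallel d_2,s):(d_1,s)\in J,\ (d_2,s)\in K\}.$$

**Definition 6.** Let $D$ derive $\langle c\rangle P\Downarrow Q$, and let its immediate subderivations $D_i$ derive $\langle c_i\rangle P_i\Downarrow Q_i$. Put
$$\mathrm{Inv}(D)=\mathrm{Run}(D)\cup\langle\cdot\rangle Q,$$
where $\mathrm{Run}(D)$ is defined recursively:

| last rule of $D$ | $\mathrm{Run}(D)$ |
|---|---|
| axiom, M-AWAIT | $\langle c\rangle P$ |
| M-IF | $\langle c\rangle P\cup\mathrm{Run}(D_1)\cup\mathrm{Run}(D_2)$ |
| M-WHILE | $\langle c\rangle P\cup(\mathrm{Run}(D_1);c)$ |
| M-SEQ | $(\mathrm{Run}(D_1);c_2)\cup\mathrm{Run}(D_2)$ |
| M-CONS, M-CASE | $\bigcup_i\mathrm{Run}(D_i)$ |
| M-PAR | the non-final members of $\mathrm{Inv}(D_1)\parallel\mathrm{Inv}(D_2)$ |

Note that $(\langle d\rangle U);k=\langle d;k\rangle U$ and $\langle d_1\rangle U\parallel\langle d_2\rangle V=\langle d_1\parallel d_2\rangle(U\cap V)$. So by construction $\mathrm{Run}(D)$ is a finite union of sets $\langle d\rangle U$, where $d\neq\cdot$ and $U$ is an intersection of protected assertions of kinds (i) and (iii). Since $Q$ is protected too, we get:

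- **(F)** The final members of $\mathrm{Inv}(D)$ are exactly those of $\langle\cdot\rangle Q$.
- **(E)** If $(d,s)\in\mathrm{Inv}(D)$ and $(s,t)$ respects $D$, then $(d,t)\in\mathrm{Inv}(D)$.

**Lemma 7.** *Let $D$ derive $\langle c\rangle P\Downarrow Q$ in the system above. Then:*

*(a) $\langle c\rangle P\subseteq\mathrm{Inv}(D)$.*

*(b) If $(d,s)\in\mathrm{Inv}(D)$ and $(d,s)\to(d',t)$, then $(d',t)\in\mathrm{Inv}(D)$ and $(s,t)$ is a move of $D$.*

**Proof.** We use induction on $D$. Final configurations have no program steps, so in (b) we may assume $(d,s)\in\mathrm{Run}(D)$.

**Case 1: an axiom or M-AWAIT.** Part (a) is in the table. A step from $\mathrm{Run}(D)$ has the form $(c,s)\to(\cdot,t)$ with $s\in P$, so $(s,t)$ is a move. It remains to show $t\in Q$.

For an axiom, $Q$ records the effect of $c$. Hence a witness for $s\in P$ is a witness for $t\in Q$, once $p$ is given the chosen address in the case of allocation.

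For M-AWAIT, we have $s\in P_1$ and $(c_1,s)\to^*(\cdot,t)$. By (a) and (b) for $D_1$, this run stays in $\mathrm{Inv}(D_1)$. So $t\in Q_1=Q$ by (F).

**Case 2: M-IF, M-WHILE, M-SEQ, M-CONS or M-CASE.** Each premise contributes $\mathrm{Run}(D_i);k_i$ to $\mathrm{Run}(D)$, for a continuation $k_i$. In each instance $\langle k_i\rangle Q_i\subseteq\mathrm{Inv}(D)$:

- For M-WHILE, $k_1=c$ and $Q_1=P$.
- For the first premise of M-SEQ, $k_1=c_2$ and $Q_1=P_2$, and $\langle c_2\rangle P_2\subseteq\mathrm{Inv}(D_2)\subseteq\mathrm{Inv}(D)$ by (a) for $D_2$.
- For every other premise, $k_i=\cdot$ and $Q_i\subseteq Q$.

Together with (a) for $D_i$, this gives
$$\langle c_i;k_i\rangle P_i\ \subseteq\ \mathrm{Inv}(D_i);k_i\ \subseteq\ \mathrm{Inv}(D).\tag{1}$$

For M-IF and M-WHILE, part (a) is in the table. For the other three rules, the sets on the left of (1) cover $\langle c\rangle P$.

For (b), a step from $\mathrm{Run}(D_i);k_i$ is a step from $\mathrm{Run}(D_i)$ with $k_i$ appended. By induction it makes a move of $D_i$, hence of $D$, and ends in the middle set of (1). The only other steps are the guard tests from $\langle c\rangle P$ for M-IF and M-WHILE. They keep the state, and end either in a set on the left of (1) or, at loop exit, in $\langle\cdot\rangle Q$.

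**Case 3: M-PAR.** Put $J=\mathrm{Inv}(D_1)\parallel\mathrm{Inv}(D_2)$. By (F) and (W), the final members of $J$ have their state in $Q_1\cap Q_2\subseteq Q$. Hence $\mathrm{Run}(D)\subseteq J\subseteq\mathrm{Inv}(D)$. Part (a) follows from $P\subseteq P_1\cap P_2$ and (a) for $D_1,D_2$.

For (b), let $d=d_1\parallel d_2$ with $(d_i,s)\in\mathrm{Inv}(D_i)$. By symmetry, suppose the step comes from $(d_1,s)\to(d_1',t)$. By induction, $(d_1',t)\in\mathrm{Inv}(D_1)$ and $(s,t)$ is a move of $D_1$, hence of $D$. By interference freedom it respects $D_2$, so $(d_2,t)\in\mathrm{Inv}(D_2)$ by (E). Thus $(d_1'\parallel d_2,t)\in J$. ∎

**Theorem 8 ([1, Theorem 10], with corrections (W) and (iii)).** *Let $D$ derive $\Gamma\Downarrow\Gamma'$ in the system above, and let $\gamma_0,\dots,\gamma_n$ be an execution that is actual for $D$ and $\tau$. If $(\gamma_0,\tau)\models\Gamma$, then $(\gamma_n,\tau)\models\Gamma'$.*

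**Proof.** By Lemma 7(a), $\gamma_0\in\mathrm{Inv}(D)$. Program steps stay in $\mathrm{Inv}(D)$ by Lemma 7(b), and external steps do so by (E). Since $\gamma_n$ is final, (F) gives $(\gamma_n,\tau)\models\Gamma'$. ∎

## 4 Application Examples

Each example satisfies one correction and shows that the theorem fails without the other. Neither has external steps, so neither depends on how "actual" is read.

**Example 9 (condition (W) is needed).** Write $Z(\varphi)=\exists z(\cdot,\cdot\mid\varphi)$, where both maps are empty. The assertions $Z(\mathit{true})$, $Z(z=0)$ and $Z(z=1)$ all describe exactly the empty state. So the skip axiom and M-CONS give
$$\langle\mathsf{skip}\rangle Z(\mathit{true})\Downarrow Z(z=0),\qquad\langle\mathsf{skip}\rangle Z(\mathit{true})\Downarrow Z(z=1).$$
No move changes the state, so these derivations are interference-free. Without (W), M-PAR yields
$$\langle\mathsf{skip}\parallel\mathsf{skip}\rangle Z(\mathit{true})\Downarrow Z(z=0\wedge z=1).$$
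The program terminates, but this postcondition is unsatisfiable. The corresponding gap in [1] is at the end of Case 11 of the soundness proof, where one witness is chosen for both postconditions.

**Example 10 (item (iii) is needed).** Write $[\varphi]=\exists x,y\,((\mathrm x\mapsto x,\mathrm y\mapsto y),\cdot\mid\varphi)$. The state determines $x$ and $y$, so (W) holds throughout. The following commands have immediate derivations from the precondition $[\mathit{true}]$.

| command | postcondition |
|---|---|
| $c_1\equiv\mathrm x:=1$ | $[x=1]$ |
| $c_2\equiv\mathsf{await}\ \mathrm y=1\ \mathsf{then}\ \mathsf{skip}$ | $[y=1]$ |
| $c_3\equiv\mathsf{await}\ \mathrm y=0\ \mathsf{then}\ (\mathrm x:=0;\ \mathrm y:=1)$ | $[\mathit{true}]$ |

The first two derivations are interference-free. M-PAR gives a derivation $D$ of $\langle c_1\parallel c_2\rangle[\mathit{true}]\Downarrow[x=1\wedge y=1]$.

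All three commands preserve $[\mathit{true}]$. Also, $c_3$ preserves $[x=1\wedge y=1]$, because it is blocked there. So without (iii), and under [1, Definitions 7 and 8], a second use of M-PAR is allowed. It gives
$$\langle(c_1\parallel c_2)\parallel c_3\rangle[\mathit{true}]\Downarrow[x=1\wedge y=1].$$
But running $c_1,c_3,c_2$ in this order from $x=y=0$ ends with $x=0$.

The invariant shows what went wrong:
$$\mathrm{Inv}(D)=\langle c_1\parallel c_2\rangle[\mathit{true}]\ \cup\ \langle c_2\rangle[x=1]\ \cup\ \langle c_1\rangle[y=1]\ \cup\ \langle\cdot\rangle[x=1\wedge y=1].$$
After $c_1$ finishes, $[x=1]$ must survive until $c_2$ finishes, and $c_3$ destroys it. The corresponding gap in [1] is the Claim in Case 11, which passes interference freedom from $c_1\parallel c_2$ to $c_1$.

## 5 Conclusion and Future Work

With corrections (W) and (iii), soundness of matching logic for PIMP follows from one explicit invariant and one induction on derivations. The argument covers all twelve rules, arbitrary nesting of parallelism, and every actual execution. The parallel rule of the verifier in [1] merges postconditions in the same way as the printed M-PAR. It remains to correct that verifier and re-examine its soundness and completeness.
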